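\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Xx}{\mathbb X}
\newcommand{\Sc}{\mathcal S}
\newcommand{\M}{\mathsf R}
\newcommand{\Cs}{\mathsf C}
\newcommand{\as}{\mathsf a}
\newcommand{\rs}{\mathsf r}
\newcommand{\us}{\mathsf u}
\newcommand{\vs}{\mathsf v}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scal}[1]{\langle#1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\sffamily A Short Proof of Linear Convergence of Batch Greenkhorn\\
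for Regularized Multimarginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and self-contained proof of the theorem of Kostic, Salzo and
Pontil that the batch Greenkhorn algorithm converges at a global linear rate.
The proof rests on one inequality: for any scaling of the Gibbs kernel, the
Kullback--Leibler error of the plan is at most $\kappa$ times the total
Kullback--Leibler error of its marginals, where $\kappa$ is the ratio of the
largest to the smallest entry of the kernel. This follows from a first
derivative test and a comparison of variances. No estimate of the potentials
enters the resulting rate, which is explicit for every number of marginals and
all batch sizes.
\end{abstract}

\section{Introduction}

Multimarginal optimal transport looks for the cheapest coupling of $m$ given
probability distributions. With an entropic penalty it becomes the regularized
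problem (RMOT), which is solved by rescaling the slices of a positive tensor
until its marginals are the prescribed ones. The batch Greenkhorn algorithm of
Kostic, Salzo and Pontil \cite{KSP} corrects, at each step, the worst batch of
entries of one marginal. It includes Greenkhorn \cite{AWR} and greedy
MultiSinkhorn \cite{LHCJ} as extreme cases. Their main theorem
\cite[Theorem~4.1]{KSP} gives a global linear rate in Kullback--Leibler (KL)
divergence. The purpose of this paper is to prove it by a simpler argument.

\paragraph{Related work.}
For two marginals, Sinkhorn's algorithm is a contraction in Hilbert's projective
metric \cite{FL}. For the cyclic multimarginal algorithm of \cite{BCCNP},
Carlier \cite{Car} obtained a linear rate by bounding the potentials and using
the strong convexity of the exponential on bounded intervals. The proof in
\cite{KSP}, the only one we know of for the batch algorithm, is of the same
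kind. So is the recent bi-marginal analysis in \cite[Section~2]{CX}.

Another approach deduces convergence from the stability of optimal plans with
respect to their marginals. Closest to us is the work of Aubin-Frankowski, Korba
and L\'eger \cite{AKL}. For $m=2$ they derive an inequality of the form
\eqref{eq:key} below, with a different constant, from estimates in Hilbert's
metric, and they apply it to Sinkhorn's algorithm. Related bi-marginal estimates
under semiconcavity assumptions are given in \cite{CCGT}. Inequalities of this
shape also arise as the entropic form of reverse hypercontractivity \cite{LCCV}.

We borrow the following ideas. The descent identity and the count of batches in
Proposition~\ref{prop:descent} come from \cite{KSP}. Orthogonality of centered
potentials under a product measure is used in \cite{Car,KSP}. Comparing
variances under comparable measures is the perturbation argument of Holley and
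Stroock \cite{HS}. Comparing two functionals through their derivatives is in the
spirit of Bakry and \'Emery \cite{BE}, and testing an inequality at an extremal
point is a classical device, used for instance by Rothaus \cite{Rot}.

\paragraph{Contribution.}
Sec.~\ref{sec:rmot} and Sec.~\ref{sec:alg} describe the problem and the
algorithm. In Sec.~\ref{sec:conv} we state a stability inequality for any number
of marginals (Proposition~\ref{prop:key}). This inequality and its proof are the
new part of the paper. The theorem of \cite{KSP} follows at once, as
Theorem~\ref{thm:main}\ref{it:ksp}. We also obtain an explicit rate in all
cases, including that of $m\geq3$ with batches that are not full, which was left
open in \cite{KSP}. The proofs use none of the results cited above.

\paragraph{Notation.}
Fix $m\geq2$, write $[n]=\{1,\dots,n\}$, and let
$\Xx=\R^{n_1\times\dots\times n_m}$, with entries indexed by
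$j=(j_1,\dots,j_m)$. The nonnegative and the positive tensors form the sets
$\Xx_+$ and $\Xx_{++}$. The product $\odot$, quotients, squares, $\exp$, $\log$
and inequalities are understood entrywise. The $k$-th marginal
$\M_k\pi\in\R^{n_k}$ is obtained by summing $\pi$ over all indices except the
$k$-th. The adjoint map is $(\M_k^*\us)_j=u_{j_k}$. We write
$\bigotimes_k\us_k$ for the tensor product and
$\bigoplus_k\us_k=\sum_k\M_k^*\us_k$, so that
\begin{equation}\label{eq:adj}
\scal{\pi,\textstyle\bigoplus_k\us_k}=\sum_k\scal{\M_k\pi,\us_k}.
\end{equation}
For positive vectors or tensors, of any total mass,
$\KL(x,y)=\sum_i\big(x_i\log(x_i/y_i)-x_i+y_i\big)$. Each summand is
nonnegative and vanishes only when $x_i=y_i$.

\section{Entropic RMOT as a scaling problem}\label{sec:rmot}

The data are probability vectors $\as_k\in\R^{n_k}$, $k\in[m]$, a cost
$\Cs\in\Xx_+$ and a parameter $\eta>0$. As in \cite{KSP}, where the algorithm
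starts in $\Xx_{++}$, the $\as_k$ have positive entries. With
$\Pi=\{\pi\in\Xx_+\mid\M_k\pi=\as_k\text{ for all }k\}$, the RMOT problem is to
find
\begin{equation}\label{eq:rmot}
\pi^\star=\argmin_{\pi\in\Pi}\ \scal{\Cs,\pi}+\eta\sum_j\pi_j(\log\pi_j-1).
\end{equation}
The Gibbs kernel and the ratio of its extreme entries are
\begin{equation}\label{eq:kappa}
\xi=\exp(-\Cs/\eta),\qquad
\kappa=\frac{\max_j\xi_j}{\min_j\xi_j}\in\big[1,e^{\norm{\Cs}_\infty/\eta}\big].
\end{equation}
We work on the set of \emph{scalings} of the kernel,
\begin{equation*}
\Sc=\big\{\xi\odot\exp(\textstyle\bigoplus_k\vs_k)\mid
\vs_k\in\R^{n_k},\ k\in[m]\big\},
\end{equation*}
where we measure the error of a plan and the error of its marginals by
\begin{equation*}
F(\pi)=\KL(\pi^\star,\pi)\qquad\text{and}\qquad
G(\pi)=\sum_{k=1}^m\KL(\as_k,\M_k\pi).
\end{equation*}
The next two properties are standard. A proof is included in
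Appendix~\ref{app:scal}.

\begin{fact}\label{fact}
We have $\Sc\cap\Pi=\{\pi^\star\}$. Moreover, for each $\pi\in\Sc$ the set
$\Sc_\pi=\{\gamma\in\Sc\mid F(\gamma)\leq F(\pi)\}$ is a compact subset of
$\Xx_{++}$.
\end{fact}

\section{Greedy batch scaling for entropic RMOT}\label{sec:alg}

Fix batch sizes $\tau_k\in[n_k]$ and set
$b_\tau=\sum_k\lceil n_k/\tau_k\rceil\geq2$. Batch Greenkhorn
\cite[Algorithm~1]{KSP} starts from $\pi^0=\xi\odot\bigotimes_k\as_k$. Writing
$\rs_k^t=\M_k\pi^t$, it performs for $t=0,1,\dots$ the step
\begin{equation}\label{eq:alg}
\begin{aligned}
(k_t,L_t)&\in\argmax_{k\in[m],\ L\subset[n_k],\ |L|\leq\tau_k}
\KL\big({\as_k}_{|L},{\rs^t_k}_{|L}\big),\\[1ex]
\pi^{t+1}_j&=\pi^t_j\times
\begin{cases}
a_{k_t,i}/r^t_{k_t,i}&\text{if } i:=j_{k_t}\in L_t,\\
1&\text{otherwise.}
\end{cases}
\end{aligned}
\end{equation}
Ties may be broken in any way. All iterates lie in $\Sc$. The potentials
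$\vs_k^t$ and $\vs_k^\star$ of \cite{KSP} are related to the plans by
\begin{equation}\label{eq:pot}
\textstyle\bigoplus_k\vs^t_k=\log(\pi^t/\pi^0),\qquad
\bigoplus_k\vs^\star_k=\log(\pi^\star/\pi^0).
\end{equation}
Each step lowers $F$ by at least a fixed fraction of $G$, as we check in
Appendix~\ref{app:alg}.

\begin{proposition}\label{prop:descent}
For every $t\geq0$ we have $F(\pi^t)-F(\pi^{t+1})\geq G(\pi^t)/b_\tau$. For
$t\geq1$ the same holds with $b_\tau-1$ in place of $b_\tau$.
\end{proposition}

\section{Linear convergence of Batch Greenkhorn}\label{sec:conv}

In view of Proposition~\ref{prop:descent}, all we need is to bound $F$ by a
multiple of $G$. Such a bound holds on the whole of $\Sc$, without reference to
the algorithm. It is proved, together with the theorem, in
Appendix~\ref{app:conv}.

\begin{proposition}\label{prop:key}
We have $F\leq\kappa G$ on $\Sc$, that is,
\begin{equation}\label{eq:key}
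(\forall\,\pi\in\Sc)\quad
\KL(\pi^\star,\pi)\leq\kappa\sum_{k=1}^m\KL(\as_k,\M_k\pi).
\end{equation}
\end{proposition}

\begin{theorem}\label{thm:main}
For any $m\geq2$ and any batch sizes, the iterates \eqref{eq:alg} have the
following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{it:explicit}
$\KL(\pi^\star,\pi^1)\leq\big(1-\frac1{\kappa b_\tau}\big)\KL(\pi^\star,\pi^0)$,
and
\begin{equation}\label{eq:explicit}
(\forall\,t\geq1)\quad\KL(\pi^\star,\pi^{t+1})\leq
\Big(1-\frac1{\kappa(b_\tau-1)}\Big)\KL(\pi^\star,\pi^t).
\end{equation}
\item\label{it:ksp} {\rm(\cite[Theorem~4.1]{KSP})}
There is a constant $0<M_1<+\infty$, the same for all batch sizes, such that for
every $t\in\N$
\begin{gather}
\label{eq:M1}
\norm{\textstyle\bigoplus_k\vs^\star_k}_\infty\leq M_1,\qquad
\norm{\textstyle\bigoplus_k\vs^t_k}_\infty\leq M_1,\\
\label{eq:ksp}
\KL(\pi^\star,\pi^t)\leq
\bigg(1-\frac{e^{-(2\norm{\Cs}_\infty/\eta+3M_1)}}{b_\tau-1}\bigg)^t
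\KL(\pi^\star,\pi^0).
\end{gather}
\end{enumerate}
In fact, \eqref{eq:ksp} holds for every $M_1\geq0$ with
$\norm{\Cs}_\infty/\eta+3M_1\geq\log2$, whether or not it satisfies
\eqref{eq:M1}.
\end{theorem}

\begin{remark}[Comparison of the proofs]
The proof in \cite{KSP} starts from \eqref{eq:M1} and derives entrywise bounds
for $\pi^t$, for $\pi^\star$, for the marginals of $\pi^t$ and for each batch
projection of $\pi^t$. It then splits the symmetrized divergence over the
batches, passes to weighted Euclidean norms by strong convexity of the
exponential, applies Young's inequality, and returns to $\KL$ by strong
convexity of the entropy. None of these steps is needed here. In a suitable
direction the first derivatives of $F$ and $G$ are \emph{exactly} minus two
weighted sums of squares, so $\KL$ never has to be compared with a norm. This is
also why $M_1$ is absent from \ref{it:explicit}.
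\end{remark}

\begin{remark}[Comparison of the rates]
Let $c=\norm{\Cs}_\infty/\eta$. By further estimates on the potentials,
\cite[Theorems~4.4 and~4.5]{KSP} obtain the factor $1-e^{-20c}/(b_\tau-1)$ for
$m=2$, and the factor $1-e^{-(12m-7)c}/(m-1)$ for full batches, where
$b_\tau=m$. The factor in \eqref{eq:explicit} is at most $1-e^{-c}/(b_\tau-1)$,
which improves both. When $c\geq1/20$, our factor for the first step is also
smaller than both.
\end{remark}

\begin{remark}[The first step]\label{rem:first}
The denominator $b_\tau-1$ comes from the batch corrected at the previous step.
Both here and in the argument of \cite{KSP}, it is therefore available only for
$t\geq1$. For those steps \eqref{eq:explicit} gives the factor in \eqref{eq:ksp}
with any $M_1\geq0$. The condition involving $\log2$, which holds as soon as
$M_1\geq1/4$, is there only for the first step. Some such condition is
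necessary. In Appendix~\ref{app:ex}, with a small cost and a small $M_1$
satisfying \eqref{eq:M1}, inequality \eqref{eq:ksp} fails at $t=1$, and so do
the two explicit rates of \cite{KSP} just quoted.
\end{remark}

\section{Conclusions, limitations and future work}

The linear convergence of batch Greenkhorn follows from the descent identity and
the inequality $F\leq\kappa G$. The constant $\kappa$ depends only on the
oscillation of $\Cs/\eta$, and not on the number of marginals, their sizes or
their entries. We have not revisited the $\mathcal O(1/\varepsilon)$ iteration
bounds of \cite{KSP}, which are proved there by a separate argument. Nor do we
supply the explicit bounds on the potentials asked for in that paper, since the
rate no longer needs them. Finally, $\kappa$ grows exponentially in $1/\eta$. It
would be interesting to know whether the polynomial dependence obtained in
\cite{CCGT} for two marginals, under geometric assumptions, extends to the batch
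multimarginal algorithm.

\appendix
\section*{Appendices}

Appendices~\ref{app:scal}, \ref{app:alg} and \ref{app:conv} prove the statements
of Sec.~\ref{sec:rmot}, \ref{sec:alg} and \ref{sec:conv}, in this order, and
together form the complete proof. Appendix~\ref{app:ex} only supports
Remark~\ref{rem:first}.

\section{Scalings of the Gibbs kernel}\label{app:scal}

\begin{proof}[Proof of Fact~\ref{fact}]
The polytope $\Pi$ contains the positive tensor $\bigotimes_k\as_k$, and
$x\log x$ has slope $-\infty$ at $0$. So the minimizer $\pi^\star$ is positive,
and the Lagrange multiplier rule for \eqref{eq:rmot} says that
$\pi^\star\in\Sc$. If $\gamma\in\Sc\cap\Pi$, then \eqref{eq:adj} gives
$\scal{\gamma-\pi^\star,\log\gamma-\log\pi^\star}=0$, whence $\gamma=\pi^\star$.
Next,
\begin{equation}\label{eq:psi}
F(\gamma)=\sum_j\pi^\star_j\,\psi\big(\log(\gamma_j/\pi^\star_j)\big),
\qquad\psi(x)=e^x-1-x.
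\end{equation}
Since $\psi\geq0$ and $\psi(x)\to+\infty$ as $|x|\to\infty$, the set
$\log\Sc_\pi$ is a closed and bounded subset of the affine space $\log\Sc$.
Hence $\Sc_\pi$ is compact.
\end{proof}

\section{One step of Batch Greenkhorn}\label{app:alg}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
By \eqref{eq:alg} and $\M_{k_t}\pi^\star=\as_{k_t}$,
\begin{align*}
F(\pi^t)-F(\pi^{t+1})
&=\scal{\pi^\star,\log(\pi^{t+1}/\pi^t)}-\norm{\pi^{t+1}}_1+\norm{\pi^t}_1\\
&=\KL\big({\as_{k_t}}_{|L_t},{\rs^t_{k_t}}_{|L_t}\big).
\end{align*}
Split each $[n_k]$ into $\lceil n_k/\tau_k\rceil$ sets of size at most $\tau_k$.
This writes $G(\pi^t)$ as a sum of $b_\tau$ terms, and by the greedy choice none
of them exceeds the right-hand side above.

Now let $t\geq1$ and $k=k_{t-1}$. The vectors $\rs^t_k$ and $\as_k$ agree on
$L_{t-1}$. If $|L_{t-1}|<\tau_k$ they agree everywhere, since otherwise adding
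an index to $L_{t-1}$ would have given a better batch. In either case we can
discard $\tau_k$ indices of $[n_k]$ that contribute nothing to $G(\pi^t)$, and
then $b_\tau-1$ sets suffice.
\end{proof}

\section{The stability inequality and the linear rate}\label{app:conv}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Fix $\pi\in\Sc$ and $p>\kappa$, and let $\gamma$ maximize $F-pG$ on the compact
set $\Sc_\pi$. It suffices to show that $\gamma=\pi^\star$. Indeed, the maximum
is then $0$, so $F(\pi)\leq pG(\pi)$, and we let $p\downarrow\kappa$.

We move $\gamma$ within $\Sc$ in the direction of its relative marginal errors:
\begin{equation*}
\us_k=\frac{\as_k}{\M_k\gamma}-1,\qquad U_k=\M_k^*\us_k,\qquad
U=\sum_kU_k,\qquad\gamma_s=\gamma\odot e^{sU}.
\end{equation*}
The gradient of $\KL(x,y)$ in $y$ is $1-x/y$. Together with \eqref{eq:adj}, this
gives
\begin{align*}
A&:=-\frac{d}{ds}F(\gamma_s)\Big|_{s=0}=\scal{\pi^\star-\gamma,U}
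=\sum_k\scal{\as_k-\M_k\gamma,\us_k}=\sum_k\scal{\gamma,U_k^2},\\
B&:=-\frac{d}{ds}G(\gamma_s)\Big|_{s=0}
=\sum_k\scal{\us_k,\M_k(\gamma\odot U)}=\scal{\gamma,U^2}.
\end{align*}

We claim that $A\leq\kappa B$. For $\mu\in\Xx_{++}$ and $W\in\Xx$ let
\begin{equation*}
\Var_\mu(W)=\min_{z\in\R}\scal{\mu,(W-z)^2}
=\scal{\mu,W^2}-\scal{\mu,W}^2/\norm{\mu}_1.
\end{equation*}
The first expression shows that this is nondecreasing and homogeneous of degree
one in $\mu$. Write $\gamma=\xi\odot\bigotimes_ke^{\vs_k}$ and put
$\beta=(\max_j\xi_j)\bigotimes_ke^{\vs_k}$, so that
$\gamma\leq\beta\leq\kappa\gamma$. The $U_k$ are independent under the product
probability $\beta/\norm{\beta}_1$, and hence
\begin{equation*}
\sum_k\Var_\gamma(U_k)\leq\sum_k\Var_\beta(U_k)=\Var_\beta(U)
\leq\kappa\Var_\gamma(U).
\end{equation*}
Moreover, $\scal{\gamma,U_k}=1-\norm{\gamma}_1$ for every $k$. Setting
$\sigma=(1-\norm{\gamma}_1)^2/\norm{\gamma}_1$, we obtain the claim:
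\begin{equation*}
A=\sum_k\Var_\gamma(U_k)+m\sigma
\leq\kappa\big(\Var_\gamma(U)+m^2\sigma\big)=\kappa B.
\end{equation*}

Suppose that $A>0$. At $s=0$, the derivative of $F(\gamma_s)$ is $-A<0$, and
that of $(F-pG)(\gamma_s)$ is $pB-A\geq(p/\kappa-1)A>0$. So for small $s>0$ the
point $\gamma_s$ lies in $\Sc_\pi$ and has a larger value of $F-pG$ than
$\gamma$, a contradiction. Thus $A=0$, every $\us_k$ vanishes, and
$\gamma\in\Sc\cap\Pi=\{\pi^\star\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inserting $G(\pi^t)\geq F(\pi^t)/\kappa$ in Proposition~\ref{prop:descent} gives
\ref{it:explicit}. If $\norm{\Cs}_\infty/\eta+3M_1\geq\log2$, then by
\eqref{eq:kappa} and $b_\tau\geq2$,
\begin{equation*}
e^{2\norm{\Cs}_\infty/\eta+3M_1}(b_\tau-1)\geq2\kappa(b_\tau-1)\geq\kappa b_\tau,
\end{equation*}
so \ref{it:explicit} implies \eqref{eq:ksp}. Finally, $\pi^\star$ and all the
$\pi^t$ lie in the compact set $\Sc_{\pi^0}\subset\Xx_{++}$, which does not
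depend on the batch sizes. By \eqref{eq:pot}, any $M_1\geq1/4$ that bounds
$\norm{\log(\gamma/\pi^0)}_\infty$ for $\gamma$ in this set satisfies
\ref{it:ksp}.
\end{proof}

\section{An example concerning the first step}\label{app:ex}

Take $m=n_1=n_2=2$, $\as_1=\as_2=\as=(\frac12,\frac12)$, $\eta=1$ and
$\Cs=(0,\epsilon)\oplus(0,\epsilon)$, and let $\epsilon\downarrow0$. The cost
$\scal{\Cs,\pi}$ is constant on $\Pi$, so $\pi^\star=\as\otimes\as$ and
$\log(\pi^\star/\pi^0)=\Cs$. By \eqref{eq:psi},
\begin{equation*}
F(\pi^0)=\tfrac14\big(2\psi(-\epsilon)+\psi(-2\epsilon)\big)\sim\tfrac34\epsilon^2.
\end{equation*}
For any batch sizes we have
$\psi(\log(\pi^t_j/\pi^\star_j))\leq4F(\pi^0)\sim3\epsilon^2$. For small
$\epsilon$ this forces $\norm{\log(\pi^t/\pi^\star)}_\infty\leq3\epsilon$, so
\eqref{eq:M1} holds with $M_1=5\epsilon$.

With full batches, $b_\tau=2$ and, up to transposition,
$\pi^1=\as\otimes(1,e^{-\epsilon})/(1+e^{-\epsilon})$. Therefore
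$F(\pi^1)=\log\cosh(\epsilon/2)\sim\epsilon^2/8$, and
$F(\pi^1)/F(\pi^0)\to1/6$. On the other hand, the factor in \eqref{eq:ksp}
equals $1-e^{-19\epsilon}$, which tends to $0$.

\end{document}
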